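\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Identifiability of multivariate logistic mixtures from weighted maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite mixture of $p$-variate logistic distributions is identifiable from its joint law. We ask, for $p\ge2$, how many weighted maxima $\max_k(w_kX_k+b_k)$ are needed when only their separate univariate laws are known. The least number that identifies all finite mixtures is exactly $p!$. For mixtures of at most $s$ components, $O(\log 2s)$ maxima with algebraically independent weights suffice whatever the dimension, and this order is optimal when $p\ge 2\log_2s+2$.
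\end{abstract}

\section{Introduction}

Mixture models describe populations made up of several unobserved classes. A multivariate observation from such a population is often recorded only through an extreme coordinate, such as the failure time of a system or the best score in an auction. The classes must then be recovered from univariate data.

The multivariate logistic distribution of Gumbel \cite{gumbel} and Malik and Abraham \cite{malik} is convenient in this setting, because its distribution function is explicit. Shi, Zheng and Han \cite{szh} studied the identifiability of its finite mixtures, in the sense of Teicher \cite{teicher} and Yakowitz and Spragins \cite{ys}, when the components share a scale vector. Shi \cite{shi} recently proved their conjecture that this restriction can be removed, and allowed a shape parameter as well.

The argument in \cite{szh} restricts the distribution function to a line, which is chosen after the two competing mixtures are given. The distribution function along an increasing line is the law of a weighted maximum of the coordinates. In this paper we ask whether finitely many such maxima, \emph{fixed in advance}, can identify all mixtures at once, and how many are needed. For $p\ge2$ the answer is $p!$. This strengthens the identifiability theorem for finite mixtures in \cite{shi}, which uses the whole joint law. If there are at most $s$ components, then $O(\log 2s)$ maxima with generic weights are enough in every dimension.

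Identification from a maximum or a minimum has been studied mainly for normal models without mixing, by Anderson and Ghurye \cite{ag}, Basu and Ghosh \cite{bg} and others; see \cite{mukherjea}. Identification from finitely many \emph{linear} combinations goes back to R\'enyi \cite{renyi} and Heppes \cite{heppes}. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} showed that a nearly logarithmic number of generic projections determines a planar point set of given size. The closest result for mixtures is that of Fraiman, Moreno and Ransford \cite{fmr}, who identify Gaussian and $t$ mixtures of $s$ components from $(2s-1)(p^2+p-2)/2+1$ projections. With linear combinations the number must grow with both $s$ and $p$ (Remark~\ref{rem:linear}). With maxima of logistic mixtures it is bounded in terms of either one alone.

\section{Main results}

\subsection{Multivariate logistic mixtures and their maxima}

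Throughout, $p\ge2$. For $\theta=(\mu,\sigma,\alpha)\in\Theta=\R^p\times(0,\infty)^p\times(0,\infty)$, consider the distribution function
\[
L(x;\theta)=\Big[1+\sum\nolimits_{k=1}^p\exp\big(-(x_k-\mu_k)/\sigma_k\big)\Big]^{-\alpha}.
\]
The family of \cite{malik,szh} is the case $\alpha=1$. Our positive results allow every component its own shape $\alpha$, as in \cite{shi}, and our counterexamples all have $\alpha=1$.

Let $G$ be a probability measure on $\Theta$ with finite support, and let $X$ have distribution function $\sum_\theta G(\theta)L(x;\theta)$. We call $G$ a finite mixture and the points of its support the components. A \emph{design} of size $m$ consists of weights $w_{jk}>0$ and shifts $b_{jk}\in\R$, for $1\le j\le m$ and $1\le k\le p$. It defines the maxima
\[
M_j=\max_{1\le k\le p}\,(w_{jk}X_k+b_{jk}),\qquad j=1,\dots,m.
\]
Their distribution functions are
\begin{equation}\label{eq:max}
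P(M_j\le t)=\sum_\theta G(\theta)f_{j,\theta}(t)^{-\alpha},\qquad
f_{j,\theta}(t)=1+\sum_{k=1}^p\exp\Big(-\frac{t-w_{jk}\mu_k-b_{jk}}{w_{jk}\sigma_k}\Big).
\end{equation}

\subsection{Identifiability}

A design \emph{identifies} a class of finite mixtures if two members of the class that give the same law to $M_j$ for each $j$ must be equal. Only the $m$ separate laws are used, so the maxima may be observed on different samples. Algebraic independence is over $\Q$ unless stated otherwise. It holds for Lebesgue-almost every choice of weights.

\begin{thm}\label{thm:upper}
Consider a design of size $p!$, indexed by the permutations $\rho$ of $\{1,\dots,p\}$, with arbitrary shifts. Suppose that either
\begin{enumerate}
\item[(a)] $w_{\rho k}=q^{\rho(k)}$ for a transcendental number $q>0$, or
\item[(b)] the weights are algebraically independent.
\end{enumerate}
Then the design identifies the class of all finite mixtures.
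\end{thm}

\begin{thm}\label{thm:lower}
For every design of size $m<p!$ there are two different finite mixtures, with all shapes equal to $1$, that give the same law to each $M_j$. They can be chosen to have the same $(p-1)$-dimensional marginals as well.
\end{thm}

\begin{thm}\label{thm:log}
\leavevmode
\begin{enumerate}
\item[(a)] A design of size $m>30\log_2s+32$ with algebraically independent weights identifies the class of mixtures with at most $s$ components.
\item[(b)] If $p\ge2m$, no design of size $m$ identifies the class of mixtures with at most $2^{m-1}$ components, even when all shapes equal $1$.
\end{enumerate}
\end{thm}

Let $N(p,s)$ be the least size of a design that identifies the mixtures with at most $s$ components. The theorems give
\[
N(p,s)\le\min\{p!,\ 30\log_2s+33\},\qquad\text{and}\qquad N(p,s)>\log_2s+1\quad\text{if }p\ge2\log_2s+2.
\]
We have not tried to optimize the constants.

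The usual route through linear independence \cite{ys,fmr} is not available, because the distinct functions $f^{-\alpha}$ in \eqref{eq:max} are linearly dependent. For example,
\[
\frac1{1+3e^{-t}+2e^{-2t}}=\frac2{1+2e^{-t}}-\frac1{1+e^{-t}}.
\]
Lemmas~\ref{lem:sparse} and~\ref{lem:indep} show that a function can take part in such a relation only if its frequencies satisfy many rational relations. Lemmas~\ref{lem:rank}--\ref{lem:collide} are needed only for Theorem~\ref{thm:log}.

Recall that $\C[y_1^{\pm1},\dots,y_r^{\pm1}]$ is a unique factorization domain whose units are the nonzero multiples of monomials. The Newton polytope of an element is the convex hull of its exponents. The Newton polytope of a product is the Minkowski sum of those of the factors (Ostrowski; see \cite{gl}). Our first lemma is a counterpart for polynomials of Kallay's result that a decomposable $d$-polytope has at least $2d$ vertices (see \cite{py}).

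\begin{lem}\label{lem:sparse}
If a nonzero complex Laurent polynomial $f$ is a product of two nonunits and its Newton polytope has dimension $d$, then $f$ has at least $2d$ terms.
\end{lem}

\begin{proof}
Write $f=gh$ with $g,h$ nonunits, and let $P=A+B$ be the corresponding Newton polytopes. After multiplying $g$ and $h$ by monomials, all exponents lie in a lattice of rank $d$. So we may assume that there are exactly $d$ variables.

We first show that
\begin{equation}\label{eq:repeat}
\text{if $f$ has a repeated nonunit factor, then it has at least $2d+1$ terms.}
\end{equation}
Let $f=\sum_{i=1}^nc_iy^{m_i}$, and let $Y\subset(\C^*)^d$ be the zero set of the repeated factor. Then $Y$ has dimension $d-1$, and $f$ and all $y_l\,\partial f/\partial y_l$ vanish on it. These are $d+1$ linear equations for $(y^{m_1},\dots,y^{m_n})$. They are independent, because the vectors $(1,m_i)$ span $\R^{d+1}$. For the same reason the map $y\mapsto[y^{m_1}:\dots:y^{m_n}]\in\mathbb P^{n-1}$ has finite fibres. Hence $d-1\le(n-1)-(d+1)$, which is \eqref{eq:repeat}.

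We now use induction on $d$. The case $d=1$ is clear, so let $d\ge2$.

Suppose that some facet of $P$ contains all the exponents but one. After an invertible monomial change of variables and division by a unit, $f=y_d^N+f_0(y_1,\dots,y_{d-1})$ with $N\ge1$, where the Newton polytope of $f_0$ has dimension $d-1$. A factor of $f$ whose terms all have the same degree in $y_d$ must be a unit. Thus $f$ is reducible as a polynomial in $y_d$ over $K=\C(y_1,\dots,y_{d-1})$. By Capelli's theorem \cite[VI, Theorem 9.1]{lang}, if $y^N-a$ is reducible over $K$, then $a$ is an $\ell$-th power for some prime $\ell$, or $a=-4c^4$ with $c\in K$. Here the second case makes $a$ a square. So the nonunit $f_0$ has a repeated nonunit factor. By \eqref{eq:repeat} it has at least $2d-1$ terms, and $f$ has at least $2d$.

Otherwise every facet misses at least two exponents, and it suffices to find a facet that contains at least $2d-2$. If $d=2$, any edge will do. Let $d\ge3$. Each face $F$ of $P$ is uniquely a sum $A_F+B_F$ of faces of $A$ and $B$. The part of $f$ supported on $F$ is the product of the parts of $g$ and $h$ supported on $A_F$ and $B_F$. By induction, it is enough to find a facet for which neither $A_F$ nor $B_F$ is a point.

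Suppose there is none. Then exactly one of $A_F,B_F$ is a point for each facet $F$. Two adjacent facets share a face of dimension $d-2\ge1$. Hence the same summand is a point for both, and it is the same point. The adjacency graph of the facets is connected, so, say, all the $B_F$ are one and the same point. Every vertex of $B$ belongs to some $B_F$. Thus $B$ is a point and $h$ is a unit, a contradiction.
\end{proof}

Let $\mathcal E$ be the set of functions $f(t)=1+\sum_{k=1}^{r}c_ke^{-\lambda_kt}$ with $1\le r\le p$ and $c_k,\lambda_k>0$. The \emph{rank} of $f$ is the dimension over $\Q$ of the span of its frequencies $\lambda_k$.

\begin{lem}\label{lem:indep}
Suppose that $\sum_{i=1}^n\gamma_if_i^{-\alpha_i}\equiv0$ on $\R$, where the pairs $(f_i,\alpha_i)\in\mathcal E\times(0,\infty)$ are distinct. If $f_1$ has rank greater than $(p+1)/2$, then $\gamma_1=0$.
\end{lem}

\begin{proof}
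Put $f=f_1$, and let $g$ be the product of those $f_i$ that differ from $f$. We claim that $f$ has a complex zero at which $g$ does not vanish.

Suppose not. The zeros of $f$ have multiplicity at most $p$, by the Vandermonde determinant, so $g^p/f$ is entire. Ritt's theorem \cite{ritt} states that an entire quotient of two finite sums $\sum c_le^{\beta_lt}$, with $c_l,\beta_l\in\C$, is again such a sum. The exponents $\beta_l$ of the $f_i$ and of $g^p/f$ generate a free abelian group of finite rank. The sums with exponents in this group form a ring of Laurent polynomials, in which $f$ divides $g^p$.

In this ring, the dimension of the Newton polytope of $f_i$ is its rank. Each $f_i$ has at most $p+1$ terms, so by Lemma~\ref{lem:sparse} those of rank greater than $(p+1)/2$ are irreducible. Hence $f$ is irreducible and divides some $f_i\ne f$. The polytope of $f$ is a summand of that of $f_i$, so $f_i$ also has rank greater than $(p+1)/2$ and is irreducible. Therefore $f_i=ce^{\beta t}f$. Both $f$ and $f_i$ tend to $1$ as $t\to+\infty$, so $f_i=f$. This contradiction proves the claim.

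We finish as in \cite[Theorem 2.2]{shi}. Continue the identity analytically along a path from the real axis that ends at the zero just found and meets no other zero of $fg$. The terms with $f_i\ne f$ stay bounded. The terms with $f_i=f$ have moduli $|\gamma_i||f|^{-\alpha_i}$ with distinct $\alpha_i>0$. If any of their coefficients were nonzero, the term with the largest such $\alpha_i$ would dominate the sum. So they all vanish.
\end{proof}

In the next three lemmas we fix a design of size $m$ with algebraically independent weights.

\begin{lem}\label{lem:rank}
For each $\theta$, at most two of $f_{1,\theta},\dots,f_{m,\theta}$ have rank at most $(p+1)/2$.
\end{lem}

\begin{proof}
Let $d_j$ be the rank of $f_{j,\theta}$. Multiplying $\sigma$ by a constant does not change $d_j$, so assume $\sigma_1=1$. For each $j$, choose a $\Q$-basis among the frequencies $1/(w_{jk}\sigma_k)$. These bases and $\sigma_2,\dots,\sigma_p$ generate a field that contains all $mp$ weights. Comparing transcendence degrees gives $mp\le p-1+\sum_jd_j$, that is, $\sum_j(p-d_j)\le p-1$. An index with $d_j\le(p+1)/2$ contributes at least $(p-1)/2$ to this sum.
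\end{proof}

A \emph{site} is a pair $x=(k,a)$ consisting of a coordinate $k\in\{1,\dots,p\}$ and a scale $a>0$. Put $\phi_j(k,a)=w_{jk}a$. For a finite set $V$ of sites, let
\[
E(V)=\sum\nolimits_{j=1}^m\big(|V|-|\phi_j(V)|\big).
\]
The next two proofs adapt the splitting argument familiar from the edge-isoperimetric inequality for the cube.

\begin{lem}\label{lem:sites}
If $V$ has at most $r$ sites in each coordinate, where $r\ge1$ is real, then $E(V)\le|V|(\log_2r+2)$.
\end{lem}

\begin{proof}
If $E(V)>0$, there are $j$ and sites $(k,a),(k',a')\in V$ with $k\ne k'$ and $w_{jk}a=w_{jk'}a'$. The logarithms of the weights are linearly independent over $\Q$. So there is a homomorphism $\chi$ from the multiplicative group $(0,\infty)$ to $\R$ that equals $1$ at $w_{jk}$ and $0$ at all other weights. Let $V_1=\{(l,c)\in V:\chi(c)\le\chi(a)\}$ and $V_2=V\setminus V_1$. Both are nonempty, since $\chi(a')=\chi(a)+1$.

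If $(l,c)\in V_1$ and $(l',c')\in V_2$ have the same image under $\phi_i$, then $\chi(w_{il})>\chi(w_{il'})$. This forces $i=j$ and $l=k$. Hence
\[
E(V)-E(V_1)-E(V_2)=|\phi_j(V_1)\cap\phi_j(V_2)|\le\min\{|V_1|,|V_2|,r\}.
\]
Charge this amount equally to the sites of the smaller part, and repeat inside both parts until $E$ vanishes on every part. The total charge is $E(V)$.

A site in a smaller part of size $n$ is charged at most $\min\{1,r/n\}$. The smaller parts that contain a given site, listed from last to first, have sizes at least $1,2,4,\dots$. Write $r=2^h\gamma$ with $h$ an integer and $1\le\gamma<2$. The total charge to one site is at most
\[
\sum\nolimits_{i\ge0}\min\{1,r2^{-i}\}=h+1+\gamma\le\log_2r+2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:collide}
Let $S\subset\Theta$ consist of $n\ge1$ points with the same shape. Then
\[
D(S):=\sum\nolimits_{j=1}^m\big(n-|\{f_{j,\theta}:\theta\in S\}|\big)\le15\,n\log_2n .
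\]
\end{lem}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$. For a site $x=(k,a)$, put $P_x(\theta)=\mu_k$ if $\sigma_k=a$, and $P_x(\theta)=-\infty$ otherwise. Say that $x$ \emph{separates} $\theta$ and $\theta'$ if $P_x(\theta)\ne P_x(\theta')$. The coefficient of $e^{-t/y}$ in $f_{j,\theta}$ is
\[
\sum_{x=(k,a):\ \phi_j(x)=y}\exp\big((w_{jk}P_x(\theta)+b_{jk})/y\big).
\]
Each summand is an injective function of $P_x(\theta)$. This gives the following.
\begin{quote}
$(*)$ If $f_{j,\theta}=f_{j,\theta'}$ and $x$ separates $\theta,\theta'$, then so does some $x'\ne x$ with $\phi_j(x')=\phi_j(x)$.
\end{quote}

Let $\ell(x)$ be the size of the largest level set of $P_x$ on $S$, and put $u(x)=\min\{n/2,\,n-\ell(x)\}$. The set $V=\{x:u(x)>0\}$ is finite and nonempty. We use three properties of $u$.
\begin{enumerate}
\item[(i)] In any family of disjoint pairs from $S$, the site $x$ separates at most $u(x)$ pairs. Indeed, each separated pair has a member outside the largest level set.
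\item[(ii)] The sum of $u(x)$ over the sites in one coordinate is at most $n$. Indeed, $u(k,a)$ is at most the number of $\theta\in S$ with $\sigma_k=a$.
\item[(iii)] For $x\in V$, some union $S_x$ of level sets of $P_x$ satisfies $\frac23u(x)\le|S_x|\le u(x)$. If $\ell(x)\ge n/2$, take the complement of a largest level set. Otherwise add level sets in decreasing order of size until the total reaches $n/3$. The total is then at most $2n/3$, and we take the smaller of this union and its complement.
\end{enumerate}

Let $c_j(x)$ be the number of functions that occur as $f_{j,\theta}$ both for some $\theta\in S_x$ and for some $\theta\in S\setminus S_x$. Then
\begin{equation}\label{eq:split}
D(S)=D(S_x)+D(S\setminus S_x)+\sum\nolimits_jc_j(x).
\end{equation}
These functions give $c_j(x)$ disjoint pairs, each of which is separated by $x$ and satisfies the hypothesis of $(*)$. Let $W$ be the fibre of $\phi_j$ in $V$ that contains $x$, and let $u(W)=\sum_{x'\in W}u(x')$. By (i) and $(*)$, we have $c_j(x)\le\min\{u(x),\,u(W)-u(x)\}$. Use the second bound at one site where $u$ is largest on $W$, and the first at the others. This gives
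\[
\sum_{x\in W}c_j(x)\le2\big(u(W)-\max_Wu\big)=2\int_0^\infty\big(|W\cap V_t|-1\big)_+\,dt,
\qquad V_t=\{x:u(x)>t\}.
\]
By (ii), $V_t$ has at most $n/t$ sites in each coordinate. Sum over the fibres and over $j$, and apply Lemma~\ref{lem:sites}:
\begin{align*}
\sum_{x\in V}\sum_jc_j(x)&\le2\int_0^{n/2}E(V_t)\,dt
\le2\sum_{x\in V}\int_0^{u(x)}\Big(\log_2\frac nt+2\Big)dt\\
&\le2\sum_{x\in V}u(x)\Big(\log_2\frac n{u(x)}+4\Big)
\le10\sum_{x\in V}u(x)\log_2\frac n{u(x)}.
\end{align*}
The last step uses $u(x)\le n/2$. Hence for some $x\in V$, with $n_1=|S_x|$,
\[
\sum\nolimits_jc_j(x)\le10\,u(x)\log_2\frac n{u(x)}\le15\,n_1\log_2\frac n{n_1},
\]
by (iii). Now \eqref{eq:split} and the induction hypothesis give
\[
D(S)\le15\,n_1\log_2n+15\,(n-n_1)\log_2(n-n_1)\le15\,n\log_2n.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
There is a valuation $v:\R\setminus\{0\}\to\R$ that vanishes on $\Q\setminus\{0\}$ and satisfies $v(w_{\rho k})=\rho(k)$. Here a valuation is a map with $v(xy)=v(x)+v(y)$, and $v(x+y)\ge\min\{v(x),v(y)\}$ when $x+y\ne0$. To construct it, extend $\{q\}$ in case (a), or the set of weights in case (b), to a transcendence basis of $\R$. Assign the required values on this basis, and give a polynomial in it the least value of its monomials. This defines a valuation of the field of rational functions. A real-valued valuation extends to every algebraic extension \cite[Chapter XII]{lang}, and hence to $\R$.

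A finite sum with a unique term of least valuation is nonzero. So numbers with distinct valuations are linearly independent over $\Q$.

Suppose that $G\ne G'$ give the same law to every $M_\rho$. Let $\nu=G-G'$, and let $S$ be its support. Choose $\theta\in S$ and a permutation $\rho$ that together maximize
\[
\sum\nolimits_k\rho(k)\,v(\sigma_k).
\]
We claim that for every $\theta'\in S$ and every permutation $\tau$,
\begin{equation}\label{eq:rigid}
v(w_{\rho k}\sigma'_k)=v(w_{\rho,\tau(k)}\sigma_{\tau(k)})\ \text{ for all }k
\quad\Longrightarrow\quad\tau=\mathrm{id}.
\end{equation}
The hypothesis says that $v(\sigma'_k)=v(\sigma_{\tau(k)})+\rho(\tau(k))-\rho(k)$. Multiplying by $\rho(\tau(k))$ and summing gives
\[
\sum_k\rho(\tau(k))\,v(\sigma_k')=\sum_k\rho(k)\,v(\sigma_k)+\frac12\sum_k\big(\rho(\tau(k))-\rho(k)\big)^2.
\]
By maximality the last sum vanishes, which proves \eqref{eq:rigid}.

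Taking $\theta'=\theta$ and $\tau$ a transposition in \eqref{eq:rigid} shows that the frequencies $1/(w_{\rho k}\sigma_k)$ have distinct valuations. Thus $f_{\rho,\theta}$ has rank $p>(p+1)/2$.

Suppose that $f_{\rho,\theta'}=f_{\rho,\theta}$ with $\theta'\in S$. The $p$ frequencies are distinct, so the exponential terms of the two functions in \eqref{eq:max} agree up to a permutation. By \eqref{eq:rigid} this permutation is the identity, so $\sigma'=\sigma$ and $\mu'=\mu$. Now collect equal terms in
\[
\sum\nolimits_{\theta'\in S}\nu(\theta')f_{\rho,\theta'}^{-\alpha'}\equiv0 .
\]
The coefficient of $f_{\rho,\theta}^{-\alpha}$ is $\nu(\theta)\ne0$, contrary to Lemma~\ref{lem:indep}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $\mathcal A$ be the group of increasing affine maps of $\R$. Identify the component $(\mu,\sigma,1)$ with $g\in\mathcal A^p$, where $g_k(z)=\sigma_kz+\mu_k$. It is the law of $(g_1(Z_1),\dots,g_p(Z_p))$, where $Z$ is a standard logistic vector. Put $h_{jk}(z)=w_{jk}z+b_{jk}$. Since $Z$ is exchangeable, the law of $M_j$ under this component depends only on the multiset
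\[
T_j(g)=\{h_{j1}g_1,\dots,h_{jp}g_p\}.
\]

We count dimensions over a F\o lner set, as in Tamari's proof of the Ore condition for amenable group rings. Let $H\subset\mathcal A$ consist of the $h_{jk}$, the identity and the translation $z\mapsto z+1$. As a discrete group, $\mathcal A$ is solvable and hence amenable. By F\o lner's theorem \cite{folner}, for each $\varepsilon>0$ there is a finite nonempty $F\subset\mathcal A$ with $|HF|\le(1+\varepsilon)|F|$. Put $n=|F|$. The translation does not preserve $F$, so $|HF|\ge n+1$ and $n\ge1/\varepsilon$.

The signed measures $\nu$ on $F^p$ form a space of dimension $n^p$. Require that the image of $\nu$ vanish under each $T_j$, and under each of the $p$ maps that delete one coordinate. The number of these linear conditions is at most
\[
m\binom{|HF|+p-1}{p}+pn^{p-1}\le n^p\Big[\frac m{p!}\big(1+(p+1)\varepsilon\big)^p+p\varepsilon\Big].
\]
Since $m<p!$, this is less than $n^p$ for small $\varepsilon$. So there is a solution $\nu\ne0$, and it has total mass zero. Its positive and negative parts, normalized, are the required mixtures.
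\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:log}}]
(a) Suppose that $G\ne G'$ have at most $s$ components each and give the same law to every $M_j$. Let $S$ consist of the points in the support of $G-G'$ that have one fixed shape, chosen so that $n=|S|\ge1$. Then $n\le2s$.

Let $\theta\in S$. By Lemma~\ref{lem:rank}, the function $f_{j,\theta}$ has rank greater than $(p+1)/2$ for at least $m-2$ indices $j$. For each of them, Lemma~\ref{lem:indep} shows that $G-G'$ gives mass zero to $\{\theta'\in S:f_{j,\theta'}=f_{j,\theta}\}$. This class therefore has at least two members. A class of size $r\ge2$ contributes $r-1\ge r/2$ to $D(S)$. With Lemma~\ref{lem:collide} we obtain
\[
n(m-2)/2\le D(S)\le15\,n\log_2n.
\]
Hence $m\le2+30\log_2(2s)=30\log_2s+32$, a contradiction.

(b) We use the notation of the previous proof. For $j\le m$, put $k=2j-1$ and $l=2j$. Let $\iota_j$ be the involution of $\mathcal A^p$ that replaces $(g_k,g_l)$ by
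\[
(h_{jk}^{-1}h_{jl}g_l,\ h_{jl}^{-1}h_{jk}g_k)
\]
and fixes the other coordinates. Then $T_j\circ\iota_j=T_j$. The $\iota_j$ act on disjoint pairs of coordinates, so they commute. Choose $g$ with $h_{j,2j-1}g_{2j-1}\ne h_{j,2j}g_{2j}$ for all $j$. The $2^m$ points $\big(\prod_{j\in J}\iota_j\big)g$, for $J\subset\{1,\dots,m\}$, are then distinct. Let $G$ be uniform on those with $|J|$ even, and $G'$ uniform on those with $|J|$ odd. Each $\iota_j$ carries $G$ to $G'$, so the two mixtures give $M_j$ the same law.
\end{proof}

\begin{rem}\label{rem:arith}
In Theorem~\ref{thm:upper}(a), ``transcendental'' cannot be replaced by ``irrational''. Take $p=2$, $q=\sqrt2$, zero shifts, $\alpha=1$ and $\sigma=(1/\sqrt2,1/2)$. With $c_k=e^{\mu_k/\sigma_k}$ and $y=e^{-t/\sqrt2}$, the two maxima of a component have distribution functions
\[
\big(1+(c_1+c_2)e^{-t}\big)^{-1}\qquad\text{and}\qquad(1+c_1y+c_2y^2)^{-1}.
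\]
Let $a_i=2^i-1$, and take the $21$ components with $(c_1,c_2)=(a_i+a_l,\,a_ia_l)$ for $1\le i<l\le7$. The sum $c_1+c_2=2^{i+l}-1$ takes $11$ values. By partial fractions, the second function lies in the span of the $7$ functions $(1+a_iy)^{-1}$. Since $21>11+7$, a nonzero signed measure on these components annihilates both. It has total mass zero, so it gives two different mixtures with the same two laws.
\end{rem}

\begin{rem}
The pairs in Theorem~\ref{thm:lower} necessarily depend on the design: a \emph{given} $G$ is distinguished from all other finite mixtures by almost every design of size two. Suppose that the weights are algebraically independent over the field generated by the scales of $G$, and that $G'$ gives the same two laws. All the $f_{j,\theta}$ that come from $G$ have rank $p$. By Lemma~\ref{lem:indep}, $G'$ gives each of these pairs $(f_{j,\theta},\alpha)$ the same mass as $G$ does, and these masses add up to $1$. So for $j=1,2$, every component $\theta'$ of $G'$ shares its pair with a component $\theta^j$ of $G$. Then $\sigma'_k=\sigma^j_{\tau_j(k)}w_{j,\tau_j(k)}/w_{jk}$ for permutations $\tau_1,\tau_2$. Algebraic independence forces $\tau_1=\mathrm{id}$, so $\theta'=\theta^1$. It also shows that distinct components of $G$ have distinct pairs. Hence $G'=G$.
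\end{rem}

\begin{rem}\label{rem:linear}
No finite set of linear combinations $\langle w_j,X\rangle$ identifies all finite mixtures. Following the classical construction for point sets, choose nonzero vectors $z_j\perp w_j$, fix the scales and the shape, and mix the locations by the convolution of the signed measures $\delta_0-\delta_{z_j}$. This convolution is nonzero, and its projection on each $w_j$ vanishes. Moreover, fewer than $p$ linear combinations do not determine the location of even one component.
\end{rem}

\medskip
\noindent\textbf{Open Problem}: Is there, for each $p\ge2$, a design of size $p!$ with rational weights that identifies all finite mixtures?

\section{Conclusions}

We have studied how much of a multivariate logistic mixture is retained by weighted maxima of its coordinates. In dimension $p\ge2$, an explicit design of $p!$ maxima identifies all finite mixtures, as does almost every design of that size, and no smaller design does. With at most $s$ components, $O(\log2s)$ generic maxima suffice in every dimension, and this order cannot be improved when $p\ge2\log_2s+2$. Whether rational weights can attain the bound $p!$ remains open.

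\begin{thebibliography}{99}

\bibitem{ag} T.~W. Anderson and S.~G. Ghurye, Identification of parameters by the distribution of a maximum random variable, \emph{J. Roy. Statist. Soc. B} 39 (1977), 337--342.

\bibitem{bg} A.~P. Basu and J.~K. Ghosh, Identifiability of the multinormal and other distributions under competing risks model, \emph{J. Multivariate Anal.} 8 (1978), 413--429.

\bibitem{folner} E. F\o lner, On groups with full Banach mean value, \emph{Math. Scand.} 3 (1955), 243--254.

\bibitem{fmr} R. Fraiman, L. Moreno and T. Ransford, A Cram\'er--Wold theorem for mixtures, arXiv:2410.22038.

\bibitem{gl} S. Gao and A.~G.~B. Lauder, Decomposition of polytopes and polynomials, arXiv:math/0012099.

\bibitem{gumbel} E.~J. Gumbel, Bivariate logistic distributions, \emph{J. Amer. Statist. Assoc.} 56 (1961), 335--349.

\bibitem{heppes} A. Heppes, On the determination of probability distributions of more dimensions by their projections, \emph{Acta Math. Acad. Sci. Hungar.} 7 (1956), 403--410.

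\bibitem{lang} S. Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.

\bibitem{malik} H.~J. Malik and B. Abraham, Multivariate logistic distributions, \emph{Ann. Statist.} 1 (1973), 588--590.

\bibitem{mps} J. Matou\v{s}ek, A. P\v{r}\'{\i}v\v{e}tiv\'y and P. \v{S}kovro\v{n}, How many points can be reconstructed from $k$ projections?, \emph{SIAM J. Discrete Math.} 22 (2008), 1605--1623.

\bibitem{mukherjea} A. Mukherjea, Identifiability of the multivariate normal by the maximum and the minimum, \emph{Surv. Math. Appl.} 5 (2010), 311--320.

\bibitem{py} K. Przes\l awski and D. Yost, More indecomposable polyhedra, \emph{Extracta Math.} 31 (2016), 169--188.

\bibitem{renyi} A. R\'enyi, On projections of probability distributions, \emph{Acta Math. Acad. Sci. Hungar.} 3 (1952), 131--142.

\bibitem{ritt} J.~F. Ritt, On the zeros of exponential polynomials, \emph{Trans. Amer. Math. Soc.} 31 (1929), 680--686.

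\bibitem{shi} Z. Shi, Finite and compactly supported mixtures of multivariate logistic laws, arXiv:2612.10568.

\bibitem{szh} Z.~Q. Shi, T.~R. Zheng and J.~Q. Han, Identifiability of multivariate logistic mixture models, arXiv:1208.3546.

\bibitem{teicher} H. Teicher, Identifiability of finite mixtures, \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.

\bibitem{ys} S.~J. Yakowitz and J.~D. Spragins, On the identifiability of finite mixtures, \emph{Ann. Math. Statist.} 39 (1968), 209--214.

\end{thebibliography}

\end{document}
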